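# Temporal Causality Tests for Discrete Time Series with Growing Memory and Sparse Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The plug-in estimator of the causal conditional directed information gives a likelihood ratio test for the influence of one discrete time series on another, in the presence of a third. Its null distribution is known to be asymptotically $\chi^2$ when the data form a positive Markov chain and the memory length $k$ is fixed. We determine the null distribution when $k$ grows with the sample size $n$. For a class of exponentially mixing processes, not necessarily Markov, the statistic is calibrated by a scaled $\chi^2$ law whose two parameters are computed from the data. The error is at most $C(\log n)^Ce^{-c(k_n^*-k)}$, for an explicit cutoff $k_n^*$. The cutoff is sharp: beyond it, the $p$-value equals 1 with probability at least $1-Ce^{-c(k-k_n^*)}$. The range of validity includes models with far more parameters than observations, namely $n^{9/5-\epsilon}$ degrees of freedom for three binary series and $n^{2-\epsilon}$ for two. The same bound holds for the stratified permutation test, although the data are not exchangeable. Both tests are consistent at memory lengths where the classical $\chi^2$ test has no power.

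## 1 Introduction

### 1.1 Directed information and the likelihood ratio

Let $\mathbf X,\mathbf Y,\mathbf Z$ be processes on alphabets of sizes $m\ge2$, $\ell\ge2$ and $t\ge1$. The *causal conditional directed information* (CCDI) rate,
$$I(\mathbf X\to\mathbf Y\|\mathbf Z)=\lim_{n\to\infty}\frac1n\sum_{i=1}^nI(X_1^i;Y_i\mid Y_1^{i-1},Z_1^i),$$
measures how much $\mathbf X$ helps to predict $\mathbf Y$ once the past of $\mathbf Y$ and a possible confounder $\mathbf Z$ are known. Its plug-in estimator $\hat I_n^{(k)}$ is the value of $I(Y_0;X_{-k}^0\mid Y_{-k}^{-1},Z_{-k}^0)$ under the empirical distribution of $(k+1)$-blocks.

Theocharous, Gregoriou, Sapountzis and Kontoyiannis [23] identified $\Delta_n=2n\hat I_n^{(k)}$ as a log-likelihood ratio and found its null distribution. Their Theorem 2.3 assumes that the joint process is a Markov chain of order at most $k$ with positive transitions, that $(\mathbf Y,\mathbf Z)$ is also a chain of order at most $k$, and that the CCDI rate vanishes. Its conclusion, for fixed $k$, is
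$$\Delta_n\xrightarrow{\mathcal D}\chi^2(d_k),\qquad d_k=\ell^kt^{k+1}(m^{k+1}-1)(\ell-1).\tag{1}$$

Since $d_k$ is exponential in $k$, this approximation is confined to short memories. Even for independent data, Wilks' theorem generally requires $o(n^{2/3})$ parameters [19]. Moreover $\Delta_n\le2n\log\ell$, so once $d_k\gg n$ the test based on (1) never rejects, whatever the data.

### 1.2 Temporal causality with growing memory

This work extends (1) to the sparse regime, in which most histories may occur once or not at all.

**The null distribution.** Let $\mu_n$ and $\sigma_n^2$ be the mean and variance of the statistic when the symbols $Y_i$ are shuffled among the times that share a $(\mathbf Y,\mathbf Z)$-history. Theorem 2.2 gives a finite-sample error bound for the approximation
$$\Delta_n\approx\frac{\mu_n}{\nu_n}\,\chi^2(\nu_n),\qquad \nu_n=\frac{2\mu_n^2}{\sigma_n^2}.\tag{2}$$
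The bound tends to zero uniformly over $k\le k_n^*-C\log\log n$, where $k_n^*$ is an explicit cutoff of order $\log n$. Theorem 2.3 shows that, when $k-k_n^*\to\infty$, shuffling does not change the statistic at all, with probability tending to 1. So the range of validity is determined to within $O(\log\log n)$ values of $k$.

The range always extends beyond $d_k=n^{3/2}$. No Markov property is needed, and $\mathbf Y$ may feed back into $\mathbf X$ and $\mathbf Z$. For fixed $k$, (2) reduces to (1); see Corollary 2.4.

**Testing.** Proposition 2.5 shows that the test based on (2) is consistent for $k\le(1-\epsilon)(\log n)/H$, where $H$ is the entropy rate. The test based on (1) loses all power at about $k=\log n/\log(m\ell t)$. For low-entropy data such as spike trains, these two lengths are far apart.

**Earlier work on time series.** The limit (1) builds on the results without a confounder in [2, 13]. For logarithmically growing blocks, Gabrielli, Galves and Guiol [6] proved a central limit theorem for the empirical conditional entropy, and Santana and Ferreira [20] proved concentration inequalities for the plug-in transfer entropy. Neither gives the null distribution of $\Delta_n$. Kirkley [11] corrects the sparse-count bias by a coding argument, and gamma approximations are examined numerically in [18]. The model-free test of Shi and Shah [22] uses a fixed number of residual covariances. Limit laws for the number of long repeats in a Markov chain appear in [16]. We know of no earlier result that gives the null distribution of $\Delta_n$, from a single trajectory, when $d_k$ is of order $n$ or larger.

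**Sparse tables and permutation tests.** For independent observations, normal limits in sparse tables go back to Morris [17], among others, and McCullagh [15] advocated the use of conditional moments. In that setting the stratified permutation test is exact [10, 24]. Tsamardinos and Borboudakis [24] also fit a $\chi^2$ law to the permutation distribution, and the two-moment fit in (2) is Satterthwaite's [21]. Shuffled surrogates are widely used for transfer entropy [14]. The procedures studied here are therefore familiar. What is new is their validity for overlapping blocks of one trajectory, and the cutoff.

**The method.** For a time series, shuffling is not a symmetry of the null hypothesis. The symbol $Y_i$ is part of the next $k$ histories, so the sequence of histories determines every response but the last. We replace the responses by conditionally independent copies, one at a time, by Lindeberg's method [4]. Feedback leaves first- and second-order terms that do not cancel. The main step is to bound them by the total weight of short cycles of histories, which stays small however many histories there are. Difference operators were used for normal approximation in hidden Markov models in [8], and the device of deleting a block of future observations also appears in [22]. All proofs are in the Appendix.

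## 2 Causal conditional directed information with growing memory

### 2.1 Basic definitions

Logarithms are natural. Write $\xi_i=(X_i,Y_i,Z_i)$, let the sample be $\xi_{-k+1}^n$, and put
$$U_i=(Y_{i-k}^{i-1},Z_{i-k}^i),\qquad W_i=(X_{i-k}^i,U_i).$$
We call $U_i$ the *stratum*, $W_i$ the *row* and $Y_i$ the *label* of observation $i$. Each row $w$ belongs to one stratum $u$, written $w\in u$.

Let $N_{wy}$ count the times $1\le i\le n$ with $(W_i,Y_i)=(w,y)$. The counts of one stratum form its *table*, and all the tables together form the *array*. The *margins* are $N_w=\sum_yN_{wy}$, $N_{uy}=\sum_{w\in u}N_{wy}$ and $N_u=\sum_yN_{uy}$. Then $\Delta_n$ is the sum, over all tables, of
$$G=2\sum_{w\in u}\sum_yN_{wy}\log\frac{N_{wy}N_u}{N_wN_{uy}}.$$

Let $\mathcal P(K)$ be the class of stationary processes such that every value of $\xi_0$ has probability at least $1/K$, and
$$\left|\log\frac{\mathbb P(E\cap F)}{\mathbb P(E)\mathbb P(F)}\right|\le Ke^{-s/K}\tag{3}$$
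for all $s\ge1$ and all events $E\in\sigma(\xi_{-\infty}^0)$, $F\in\sigma(\xi_s^\infty)$ of positive probability. Every stationary finite-order chain with positive transitions lies in some $\mathcal P(K)$. So does every hidden Markov process obtained by mapping the alphabet of such a chain onto that of $\xi_0$.

The null hypothesis at memory length $k$ is that, for some kernel $q$,
$$H_0(k):\qquad\mathbb P(Y_0=y\mid\xi_{-\infty}^{-1},X_0,Z_0)=q(y\mid U_0).$$
Clearly $H_0(k)$ implies $H_0(k+1)$. Throughout, $n\ge m\ell t$. The letters $C,c$ denote positive constants that depend only on $K,m,\ell,t$ and may change from line to line.

### 2.2 The memory cutoff

Let $\lambda_w=n\mathbb P(W_0=w)$ and $\lambda_u=n\mathbb P(U_0=u)$. Shuffling can change $G$ only if some row holds two observations and its stratum holds a third. This suggests the definitions
$$V_u=(\lambda_u\wedge1)\sum_{w\in u}(\lambda_w\wedge1)^2,\qquad V_{n,k}=\sum_uV_u,\qquad k_n^*=\max\{k\ge0:V_{n,k}\ge1\}.$$
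Also let
$$\beta=\min\left\{2,\ \frac{3\log(m\ell t)}{\log(m\ell^2t^2)}\right\}>\frac32.$$

**Proposition 2.1 (Memory cutoff).** *For every process in $\mathcal P(K)$, with entropy rate $H$:*

*(i) $\beta\log n/\log(m\ell t)-C\le k_n^*\le C\log n$. For independent uniform symbols, the lower bound is attained up to an additive constant.*

*(ii) $k_n^*\ge\frac{3}{2H}\log n-C$.*

*(iii) $V_{n,k}\ge e^{ck}\max_uV_u$ for all $k$. Moreover, $V_{n,k}\ge e^{c\min\{k,\,k_n^*-k\}}$ for $k\le k_n^*$, and $V_{n,k}\le e^{-c(k-k_n^*-1)}$ for $k>k_n^*$.*

### 2.3 The null distribution

Keep the rows fixed and permute the labels uniformly at random, independently within each stratum. Let $\Delta_n^\pi$ be the resulting statistic, and let $\mu_n,\sigma_n^2$ be its mean and variance given the data. Both are finite sums of hypergeometric expectations and depend only on the margins. With $\nu_n$ as in (2), define
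$$p_n^\chi=\mathbb P\Big(\frac{\mu_n}{\nu_n}\chi^2(\nu_n)\ge\Delta_n\ \Big|\ \text{data}\Big),\qquad p_n^\pi=\mathbb P(\Delta_n^\pi\ge\Delta_n\mid\text{data}).$$
When $\sigma_n=0$ we have $\Delta_n^\pi=\Delta_n=\mu_n$, and we take $p_n^\chi=p_n^\pi=1$.

**Theorem 2.2 ($\chi^2$ approximation).** *Let $k\ge1$, and suppose that the process lies in $\mathcal P(K)$ and satisfies $H_0(k)$. Then, for $p_n=p_n^\chi$ and for $p_n=p_n^\pi$,*
$$\sup_{0\le x\le1}\big|\mathbb P(p_n\le x)-x\big|\le C(\log n)^C\,e^{-c(k_n^*-k)}.\tag{4}$$

The bound is uniform over $\mathcal P(K)$, so the process may change with $n$. If $k\to\infty$ and the right side of (4) tends to zero, the proof also gives $(\Delta_n-\mu_n)/\sigma_n\xrightarrow{\mathcal D}N(0,1)$.

**Theorem 2.3 (Degeneracy).** *For every process in $\mathcal P(K)$ and every $k\ge1$,*
$$\mathbb P(\sigma_n>0)\le Ce^{-c(k-k_n^*)}.$$

Theorem 2.3 holds whether or not the null hypothesis does. Between the two theorems lies a window of $O(\log\log n)$ values of $k$, which we do not resolve.

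In the Markov setting of [23], the range of validity can be stated without knowledge of the transition matrix.

**Corollary 2.4.** *Let $\{\xi_i\}$ be a fixed Markov chain of order at most $r\ge1$, with positive transitions, an arbitrary initial distribution and zero CCDI rate. For each $\epsilon>0$ there is an $\epsilon'>0$ such that both $p$-values satisfy*
$$\sup_{0\le x\le1}|\mathbb P(p_n\le x)-x|=O(n^{-\epsilon'}),$$
*uniformly over all $k\ge r$ with $d_k\le n^{\beta-\epsilon}$. For fixed $k\ge r$, both $\mu_n$ and $\nu_n$ tend to $d_k$ in probability, and (1) holds.*

Here $(\mathbf Y,\mathbf Z)$ need not be a Markov chain.

### 2.4 Testing for causal conditional influence

By Theorem 2.2, either $p$-value gives a test of asymptotically exact level. The next result concerns its power.

**Proposition 2.5 (Consistency).** *Fix $\epsilon>0$ and a process in $\mathcal P(K)$ with entropy rate $H$. Let $k=k_n$ satisfy $1\le k\le(1-\epsilon)(\log n)/H$ and $\liminf_nI(Y_0;X_{-k}^0\mid U_0)>0$. Then $p_n^\chi$ and $p_n^\pi$ tend to zero in probability.*

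If $k_n\to\infty$, the last assumption says that the CCDI rate is positive. Every such process has $H<\log(m\ell t)$. So for every fixed alternative there is a range of memory lengths, of width proportional to $\log n$, in which these tests are consistent and the test based on (1) never rejects. We make no claim about power for $k$ between $(\log n)/H$ and $k_n^*$.

## 3 Examples

**Uniform bits.** For three independent fair binary sequences, $d_k$ reaches $n$ at $k=\frac13\log_2n+O(1)$. The cutoff is $k_n^*=\frac35\log_2n+O(1)$, where $d_k$ is of order $n^{9/5}$. Without a confounder ($t=1$), the two lengths are $\frac12\log_2n+O(1)$ and $\log_2n+O(1)$, and $d_k$ is of order $n^2$ at the cutoff.

**Sparse spike trains.** Consider a process in $\mathcal P(K)$ with three binary components, each equal to 1 with probability at most $0.02$. Then $H<0.295$. For large $n$, the test based on (1) has no power once $k\ge0.49\log n$. The tests of Section 2.3 are consistent up to $k=3.3\log n$, and have the correct level at least up to $k=5\log n$. These are asymptotic statements; we have not computed the constants in (4).

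## A Appendix

### A.1 Proof of Proposition 2.1

Three applications of (3) with $s=1$ give
$$\mathbb P(\xi_0=a\mid\xi_i,\ i\ne0)\ge\delta:=e^{-3K}/K\qquad\text{for every }a.\tag{5}$$
So each value of an $X$- or $Y$-letter has conditional probability in $[\delta,1-\delta]$, given any set of other letters. Also, changing one letter of a row or stratum multiplies its probability by at least $\delta$.

Fix $u$. For each subset $I$ of its $k$ $Y$-positions, shift the letters in $I$ cyclically. The resulting strata $u^I$ are distinct, and $V_{u^I}\ge\delta^{3|I|}V_u$. Summing over $I$ gives $V_{n,k}\ge(1+\delta^3)^kV_u$.

In particular, if some $\lambda_w\ge1$ at length $k$, then $V_{n,k}\ge(1+\delta^3)^k$. If instead all $\lambda_w<1$, then $V_{n,k+j}\le(1-\delta)^jV_{n,k}$, because extending a row by one time step splits $\lambda_w$ into parts no larger than $(1-\delta)\lambda_w$. The second case holds at $k=k_n^*+1$. This proves (iii). Also $V_{n,0}\ge1$ and $V_{n,k}\le\sum_w\lambda_w^2\le n^2(1-\delta)^k$, so $0\le k_n^*\le C\log n$.

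Now let $k=k_n^*+1$. By the Cauchy–Schwarz inequality,
$$1>V_{n,k}\ge m^{-k-1}\sum_u\lambda_u^2(\lambda_u\wedge1)\ge c\min\{n^2(m\ell t)^{-k},\ n^3(m\ell^2t^2)^{-k}\}.$$
The last step holds because the strata with $\lambda_u\ge n/(2\ell^kt^{k+1})$ carry at least half of $\sum_u\lambda_u=n$. For independent uniform symbols, the same minimum is an upper bound on $V_{n,k}$ for every $k$. This proves (i).

For the same $k$, Jensen's inequality gives $1>V_{n,k}\ge\sum_w\lambda_w^3\ge n^3e^{-2H(W_0)}$. By (3) we have $H(W_0)\le(k+1)H+K$, and by (5) we have $H\ge c$. This proves (ii). $\square$

### A.2 Returns and mixing

For $s\ne0$, define the matrices
$$P_s(w,w')=\mathbb P(W_s=w'\mid W_0=w),\qquad\bar P_s(u,u')=\max_{w\in u}\mathbb P(U_s=u'\mid W_0=w).$$

**Lemma A.1.** *For all $k$ and all $s\ne0$, the traces of $P_s$ and $\bar P_s$ are at most $C$. For $s,s'\ge1$, so are the traces of $P_sP_{s'}$ and $\bar P_s\bar P_{s'}$.*

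*Proof.* View $u$ as $k+1$ time slots, the newest of which has no $Y$-letter. For $s\ge1$, let $u^{(s)}$ consist of its $\min\{s,k+1\}$ newest slots, and let $p(u^{(s)})$ be their probability. By (3), $\bar P_s(u,u')\le e^Kp(u'^{(s)})$. This entry vanishes unless $u$ and $u'$ agree where $U_0$ and $U_s$ overlap.

Hence, if $\bar P_s(u,u)>0$, then $u$ is determined by $u^{(s)}$ and at most one further $Y$-letter. If $\bar P_s(u,u')\bar P_{s'}(u',u)>0$, induction on the age of a slot shows that $(u,u')$ is determined by $u'^{(s)}$, $u^{(s')}$ and at most two further $Y$-letters. The two traces are therefore at most $\ell e^K$ and $\ell^2e^{2K}$. For $s<0$, use the oldest slots instead. The proof for $P_s$ is the same. $\square$

Write $\bar\lambda=1+\lambda$, and $w\sim w'$ when the two rows share a stratum. For $w\in u$, define
$$\Lambda_s(w,w')=\lambda_wP_s(w,w'),\qquad\kappa(w,w')=\frac{\mathbb 1\{w=w'\}}{\bar\lambda_w}+\frac{\mathbb 1\{w\sim w'\}}{\bar\lambda_u},$$
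$$\rho_u=\sum_{1\le|s|\le k}\Big(\bar P_s(u,u)+\sum_{w\in u}P_s(w,w)\Big).$$
Both marginals of $\Lambda_s$ equal $\lambda$. Lemma A.1 gives $\sum_u\rho_u\le Ck$ and, for $s,s'\ge1$,
$$\sum_{w,w'}\Lambda_s(w,w')\kappa(w,w')\le C,\tag{6}$$
$$\sum_{w_1,\dots,w_4}\Lambda_s(w_1,w_2)\kappa(w_2,w_3)\Lambda_{s'}(w_3,w_4)\kappa(w_4,w_1)\le C.\tag{7}$$
To see (7), let $R(w,w')=\mathbb 1\{w\sim w'\}\lambda_{w'}/\lambda_u$. The sum is at most the trace of $P_s(\mathrm{Id}+R)P_{s'}(\mathrm{Id}+R)$. The matrix $R$ redraws the row within its stratum, so each of the three products containing $R$ has trace at most that of $\bar P_s\bar P_{s'}$.

**Conventions.** From here to the end of Section A.5, $H_0(k)$ holds, $n$ is large and $1\le k\le k_n^*$. For bounded $n$ or for $k>k_n^*$, the bound (4) is trivial. Put
$$L=\lceil\log^2n\rceil,\qquad V=V_{n,k}\ge1,\qquad M=1+\max_uV_u\le2V.$$
We write $a\lesssim b$ for $a\le CL^Cb$. A quantity is *negligible* if it is smaller than every power of $1/n$, uniformly over $\mathcal P(K)$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

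Since $k\le C\log n$, the number of rows, each $1/V_u$, and all functionals of arrays used below are at most $n^C$. Exceptional events therefore contribute negligible terms to expectations. These are absorbed in the stated bounds and are not displayed.

**Hybrid arrays.** Given the whole process, draw independent *surrogate labels* $Y_i^*\sim q(\cdot\mid U_i)$, and put $O_i=(W_i,Y_i,Y_i^*)$. By (3), $(O_j)_{j\le i}$ and $(O_j)_{j\ge i+L}$ are *nearly independent*: the density of their joint law with respect to the product law differs negligibly from 1. Together with $H_0(k)$, this gives
$$\mathbb P\big(Y_i=y\mid W_i,\ (O_j)_{j<i},\ (O_j)_{j>i+L}\big)=q(y\mid U_i)+\text{negligible}.\tag{8}$$
The same holds for $Y_i^*$.

A *hybrid array* uses the rows $W_1,\dots,W_n$ and gives time $i$ the label $Y_i$ or $Y_i^*$, according to a deterministic rule that depends only on $(i,U_i)$. It may omit a deterministic set of $O(L)$ times.

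Call a table *regular* if, for all $w\in u$ and all $y$,
$$|N_{wy}-\lambda_wq(y|u)|\le L^C\bar\lambda_w^{1/2},\qquad|N_{uy}-\lambda_uq(y|u)|\le L^C\bar\lambda_u^{1/2}.$$
The constant here will be enlarged a bounded number of times, so that adding or removing $O(L)$ observations preserves regularity. In a regular table, $1+N_{wy}$ and $1+N_w$ are within a factor $L^C$ of $\bar\lambda_w$, and $1+N_u$ is within such a factor of $\bar\lambda_u$.

All tables of a hybrid array are regular w.o.p. Indeed, along each residue class modulo $L$ the law of $(O_i)$ is at most twice the product law, so Bernstein's inequality applies to each class. A random shuffle of a regular table is also regular w.o.p., by Hoeffding's inequality for sampling without replacement [7].

Let $e_{wy}$ denote one observation in row $w$ with label $y$, and let $\nabla_{wy}F(\mathcal T)=F(\mathcal T+e_{wy})-F(\mathcal T)$. When labels are suppressed, as in $|\nabla_w\nabla_{w'}F|$, the maximum over them is understood.

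**Lemma A.2.** *Let $F$ be a function of arrays with $|F|\le n^C$.*

*(i) Let $\mathcal S$ be a hybrid array that omits time $i$, and let $\mathcal S_s$ omit the times $i+1,\dots,i+s$ as well. For any event $E$ determined by $U_i$,*
$$\big|\mathbb E\,\mathbb 1_E[F(\mathcal S+e_{W_iY_i})-F(\mathcal S+e_{W_iY_i^*})]\big|\le2\sum_{s=1}^{L\wedge(n-i)}\mathbb E\,\mathbb 1_E|\nabla_{W_i}\nabla_{W_{i+s}}F(\mathcal S_s)|.$$

*(ii) Let $\mathcal T$ be a hybrid array. Suppose that, w.o.p., $|\nabla_{W_j}F(\mathcal S)|\lesssim\zeta_j$ for all $j$ and all $\mathcal S$ obtained from $\mathcal T$ by omitting time $j$ and at most $L$ other times. Then $\operatorname{Var}F(\mathcal T)\lesssim\sum_j\mathbb E\zeta_j^2$.*

*Proof.* (i) The bracket equals $\nabla_{W_iY_i}F(\mathcal S)-\nabla_{W_iY_i^*}F(\mathcal S)$. With $\mathcal S_L$ in place of $\mathcal S$, the expectation is negligible by (8). Removing the intervening times one by one gives the bound.

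(ii) Let $\mathbb E_i$ denote expectation given $O_1,\dots,O_i$, and let $\mathcal T^{[i]}$ be $\mathcal T$ without the times $i,\dots,i+L$. By near independence, $(\mathbb E_i-\mathbb E_{i-1})F(\mathcal T^{[i]})$ is negligible. Orthogonality of martingale differences then gives $\operatorname{Var}F(\mathcal T)\le2\sum_i\mathbb E[F(\mathcal T)-F(\mathcal T^{[i]})]^2$. The $i$th difference is $\lesssim\sum_{j=i}^{(i+L)\wedge n}\zeta_j$. $\square$

### A.3 Estimates for one table

Let $\mathcal T$ be a table of stratum $u$ with at most $2n$ observations. Let $\mathcal T^\pi$ be its random shuffle, and write $\Pi F(\mathcal T)=\mathbb EF(\mathcal T^\pi)$. With $\eta(x)=x\log x$ and $\Phi=\sum_{w,y}\eta(N_{wy})$, put
$$g=G-\Pi G=2(\Phi-\Pi\Phi),\qquad v=\Pi(g^2).$$
Adding a function of the margins to $\Phi$ does not change $g$. Also $g=0$ if $N_u\le2$, or if all $N_w\le1$.

We use the standard *insertion coupling*. Add a new observation $e_{wy}$ to $\mathcal T^\pi$, and exchange its label with that of a *partner* chosen uniformly among all $N_u+1$ observations. The result has the law of $(\mathcal T+e_{wy})^\pi$. In particular, $|\nabla_wg|\le C\log n$ for every table.

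Let $\lambda_u^+=\sum_{w\in u}\lambda_w\mathbb 1\{\lambda_w>1\}$ and $\lambda_u^-=\lambda_u-\lambda_u^+$. Call $u$ *dense* if $\lambda_u^+\ge\lambda_u^-$, and *sparse* otherwise. Define
$$\begin{aligned}\theta(w)^2&=1/\bar\lambda_w,&B_u&=\textstyle\sum_{w\in u}N_w/\bar\lambda_w,&&\text{if $u$ is dense},\\ \theta(w)^2&=\mathbb 1\{N_w\ge1\},&B_u&=\textstyle\sum_{w\in u}N_w\mathbb 1\{N_w\ge2\},&&\text{if $u$ is sparse},\end{aligned}$$
and
$$\alpha(w)^2=\mathbb 1\{N_u\ge2\}\big(\theta(w)^2+B_u/\bar\lambda_u\big).$$
These are nondecreasing functions of the row totals. For an observation $j$ of the table, let $\theta_j$ be the value of $\theta$ at its row, computed without it. In both cases,
$$\sum_j\theta_j^2=B_u,\qquad0\le\nabla_{wy}B_u\le2\theta(w)^2.\tag{9}$$

**Lemma A.3.** *For a regular table of stratum $u$, and rows $w,w'\in u$:*

*(a) $|\nabla_wg|\lesssim\alpha(w)\lesssim1$ and $|\nabla_{w'}(\alpha(w)^2)|\lesssim\kappa(w,w')$.*

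*(b) $|\nabla_w\nabla_{w'}g|+\sum_{w''\in u}\lambda_{w''}|\nabla_w\nabla_{w'}\nabla_{w''}g|\lesssim\kappa(w,w')$.*

*(c) $|g(\mathcal T^\pi)|\lesssim(1+B_u)^{1/2}$ w.o.p.*

*(d) $|\nabla_wv|\lesssim(1+B_u)^{1/2}\alpha(w)$ and $|\nabla_w\nabla_{w'}v|\lesssim\alpha(w)\alpha(w')+(1+B_u)^{1/2}\kappa(w,w')$.*

*Proof.* (a) If $u$ is sparse, then $|\nabla_w\Phi|\lesssim\theta(w)$, because $\eta(0)=\eta(1)$. If $u$ is dense, replace $\Phi$, in this part only, by
$$\Phi-\sum_w\eta(N_w)-\sum_yN_{uy}\log q(y|u).$$
Its increment is $\nabla\eta(N_{wy})-\nabla\eta(N_w)-\log q(y|u)$, where $\nabla\eta(x)=\eta(x+1)-\eta(x)$ equals $1+\log x+O(1/x)$ for $x\ge1$. On regular tables this is again $\lesssim\theta(w)$ in absolute value.

An insertion with partner $j$ therefore changes $\Phi$ by $\lesssim\theta(w)+\theta_j$, w.o.p. By (9), the change has mean square $\lesssim\theta(w)^2+B_u/\bar\lambda_u$. Since $g=0$ on tables with at most two observations, we obtain $|\nabla_wg|\lesssim\alpha(w)$ and, under the insertion coupling,
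$$\mathbb E\big[g((\mathcal T+e_{wy})^\pi)-g(\mathcal T^\pi)\big]^2\lesssim\alpha(w)^2.\tag{10}$$

Next, $\alpha\lesssim1$ because $B_u\le N_u\lesssim\bar\lambda_u$. This gives the last claim when $\lambda_u\le L^C$. For larger $\lambda_u$ we have $N_u\ge2$, and a new observation in row $w'$ raises $B_u$ by at most 2. It changes $\theta(w)$ only if $w'=w$ and $N_w=0$, and then regularity forces $\bar\lambda_w\lesssim1$.

(b) Let $r\in\{2,3\}$, and let $r_j$ be the multiplicity of $w_j$ in the list $w_1,\dots,w_r$. We show that
$$|\nabla_{w_1}\cdots\nabla_{w_r}g|\lesssim\max_j\bar\lambda_{w_j}^{1-r_j}\bar\lambda_u^{r_j-r}.\tag{11}$$
Part (b) follows from this on summing separately over $w''\in\{w,w'\}$ and over the remaining rows.

If $\lambda_u\le L^C$, then (11) follows from $|\nabla_wg|\le C\log n$. So we may assume that $N_u$ is large, that $N_w\le(1-\delta/2)N_u$ for all $w$, and that $\delta/2\le N_{uy}/N_u\le1-\delta/2$ for all $y$. For $0\le j\le3$,
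$$|\nabla^j\eta(x)|\le C(1+x)^{1-j}\log(2+x).$$
The $r$th differences of $\Phi$ vanish unless all $r$ cells coincide, so they satisfy (11).

To treat $\Pi\Phi$, let $\mathsf H$ be the size of the intersection of a fixed $a$-subset and a uniform $b$-subset of an $N$-set. Put $h_j(a,b,N)=\mathbb E\nabla^j\eta(\mathsf H)$, with $h_j=0$ for $a<0$. Then
$$\Pi\Phi=\sum_{w,y}h_0(N_w,N_{uy},N_u).$$
In our range $\mathsf H\le a$ and $\mathbb P(\mathsf H<\delta a/4)\le e^{-ca}$, so $|h_j|\lesssim(1+a)^{1-j}$. Newton's formula and the identity $\mathbb E\binom{\mathsf H}i=\binom ai\binom bi/\binom Ni$ give the forward differences
$$\partial_ah_j=\frac bN\,h_{j+1}(a,b-1,N-1),\qquad\partial_bh_j=\frac aN\,h_{j+1}(a-1,b,N-1),$$
$$\partial_Nh_j=-\frac{ab}{N(N+1)}\,h_{j+1}(a-1,b-1,N-1).$$

Apply the operators $\partial_a$ first. Each later $\partial_b$ or $\partial_N$ acts either on a rational coefficient, gaining a factor $O(1/N)$, or on some $h_j$, replacing it by $O(a/N)$ times a value of $h_{j+1}$. Hence a difference of $h_0$ of total order $r$, and of order $i$ in $a$, is $\lesssim(1+a)^{1-i}N^{i-r}$.

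On the term $h_0(N_w,N_{uy},N_u)$, the operator $\nabla_{w'y'}$ is a sum of at most three shifted partial differences, and $\partial_a$ occurs only if $w'=w$. So the row $w_j$ contributes $\lesssim\bar\lambda_{w_j}^{1-r_j}\bar\lambda_u^{r_j-r}$. Among the rows outside the list, the empty ones contribute zero, and the others contribute $\lesssim\sum_wN_wN_u^{-r}\lesssim\bar\lambda_u^{1-r}$ in total. This proves (11).

(c) Draw the labels independently from the law $\hat q=(N_{uy}/N_u)_y$. Conditioning on the original column totals gives $\mathcal T^\pi$, and this event has probability at least $(N_u+1)^{-\ell}$ [5, Ch. 11]. So it suffices to show that, for independent labels, $\Phi$ plus some function of the margins lies w.o.p. within $\lesssim(1+B_u)^{1/2}$ of a constant.

If $u$ is sparse, $\Phi$ depends on only $B_u$ labels, and the bounded differences inequality applies. If $u$ is dense, use $\sum_wN_wD(\hat q_w\|\hat q)$, where $\hat q_w$ is the empirical law of row $w$. Its terms are independent, and each is at most $L$ w.o.p. by the method of types. By regularity there are $\lesssim B_u$ nonempty rows. Apply Hoeffding's inequality to the terms truncated at $L$.

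(d) The first bound follows from (10) and (c). For the second, let $\mathcal S_0=\mathcal T^\pi$. Obtain $\mathcal S_1$ and $\mathcal S_2$ by inserting the first or the second new observation into $\mathcal S_0$, with independent partners $J_1,J_2$. Obtain $\mathcal S_{12}$ by inserting the second into $\mathcal S_1$ with partner $J_2$, except that with probability $1/(N_u+2)$ its partner is the first new observation. All four tables are uniformly shuffled.

Write $g_0,g_1,g_2,g_{12}$ for their values of $g$, and let $D=g_{12}-g_1-g_2+g_0$. Then
$$g_{12}^2-g_1^2-g_2^2+g_0^2=2(g_1-g_0)(g_2-g_0)+D(2g_{12}-D).$$
By (10), the first term has absolute mean $\lesssim\alpha(w)\alpha(w')$. By (c) and $|D|\lesssim1$, it remains to show that $\mathbb E|D|\lesssim\kappa(w,w')$.

Outside an event of probability at most $2/(N_u+1)\lesssim1/\bar\lambda_u$, the two insertions involve disjoint sets of observations. Then $D$ is a signed sum of at most nine second differences of $g$. In each, one row is $w$ or the row of $J_1$, and the other is $w'$ or the row of $J_2$. For any fixed $w''\in u$, the sum of $\kappa(w'',\cdot)$ over the observations of the table is $N_{w''}/\bar\lambda_{w''}+N_u/\bar\lambda_u\lesssim1$. Averaging (b) over $J_1$ and $J_2$ finishes the proof. $\square$

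### A.4 Moment estimates

For an array, let $T$ and $S$ be the sums of $g$ and $v$ over its tables. Let $\mathcal T_i$ be the hybrid array with true labels up to time $i$ and surrogate labels afterwards. Then
$$T(\mathcal T_n)=\Delta_n-\mu_n,\qquad S(\mathcal T_n)=\sigma_n^2.$$
Put $\tau^2=\mathbb ES(\mathcal T_0)$.

From now on $\alpha$, $B_u$ and $B_{\max}=\max_uB_u$ refer to the full sample, and $\alpha_j$ is $\alpha(W_j)$ computed without time $j$. A superscript $(i)$ means that all times in $I_i=\{j\in[1,n]:|j-i|\le2L\}$ are omitted. By (6),
$$\mathcal K_i:=\sum_{j\ne j'\in I_i}\kappa(W_j,W_{j'})\quad\text{satisfies}\quad\mathbb E\mathcal K_i\lesssim1/n.\tag{12}$$
Finally, write $\|f\|_u^2=\sum_{w\in u}\lambda_wf(w)^2$ and $\|f\|^2=\sum_u\|f\|_u^2$.

**Lemma A.4.** *(a) $\mathbb E\|\alpha\|^2\lesssim V$, and $\mathbb E\sum_{w\sim w'}\Lambda_s(w,w')[\alpha(w)^2+\alpha(w')^2]\lesssim M$ for $s\ge1$.*

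*(b) $\sum_j\mathbb E\alpha_j^2\lesssim V$, and $\sum_j\mathbb E(1+B_{U_j})\alpha_j^2+\mathbb EB_{\max}^2\lesssim MV$.*

*(c) $\tau^2\gtrsim V$.*

*Proof.* (a) We first use canonical paths, in the manner of [9], to show that
$$\lambda_u^-\wedge\lambda_u^+\le CkV_u.\tag{13}$$
We may assume $\lambda_u^+>0$, so that $\lambda_u>1$. For $w,w'\in u$ and $0\le j\le k+1$, exchange the $j$ oldest $X$-letters to get rows $w^j,w'^j$. For each $j$ this is a bijection on pairs, and (3) gives $\lambda_w\lambda_{w'}\le e^{4K}\lambda_{w^j}\lambda_{w'^j}$. If $\lambda_w\le1<\lambda_{w'}$, then (5) shows that $\delta\le\lambda_{w^j}\le1$ for some $j$. Hence
$$\lambda_u^-\lambda_u^+\le e^{4K}(k+2)\lambda_u\sum_{w\in u}\lambda_w\mathbb 1\{\delta\le\lambda_w\le1\}\le Ck\lambda_uV_u,$$
which gives (13).

Let $\lambda_u\ge1$. We claim that
$$\mathbb E\|\theta\|_u^2+\mathbb EB_u\lesssim V_u+\rho_u.\tag{14}$$
For dense $u$, both terms equal $\sum_{w\in u}\lambda_w/\bar\lambda_w\le V_u+\lambda_u^-$. For sparse $u$, we have $\mathbb P(N_w\ge1)\le\lambda_w\wedge1$. Also, given $W_j=w$, another visit to $w$ has probability at most $e^K\lambda_w+\sum_{1\le|s|\le k}P_s(w,w)$. So both terms are at most $\lambda_u^++e^KV_u+\rho_u$. In each case (13) gives (14), and hence $\mathbb E\|\alpha\|_u^2\lesssim V_u+\rho_u$.

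If $\lambda_u<1$, then $u$ is sparse, and the same count of second visits gives
$$\mathbb E\|\alpha\|_u^2\le\sum_{w\in u}\lambda_w\mathbb P(N_w\ge1,N_u\ge2)+\lambda_u\mathbb EB_u\le2e^KV_u+2\rho_u.$$
Summing over $u$ proves the first claim. The sum in the second claim is at most $\sum_u[\bar P_s(u,u)+\bar P_{-s}(u,u)]\|\alpha\|_u^2$. Since $V_u+\rho_u\lesssim M$, Lemma A.1 bounds its mean.

(b) By Lemma A.3(a), $\alpha_i^2\lesssim\alpha^{(i)}(W_i)^2+\mathcal K_i$ w.o.p. The function $\alpha^{(i)}\le\alpha$ is nearly independent of $W_i$. So (a) and (12) give $\sum_i\mathbb E\alpha_i^2\lesssim V$.

On strata with $\lambda_u<1$ we have $B_u\le N_u\lesssim1$ w.o.p., so these contribute $\lesssim V$ to the second claim. If $\lambda_u\ge1$, then (9) gives $\sum_{j:U_j=u}\alpha_j^2\lesssim B_u$ w.o.p. Together with Lemma A.2(ii), it also gives $\operatorname{Var}B_u\lesssim\mathbb EB_u$. So $\mathbb E(B_u+B_u^2)\lesssim M(V_u+\rho_u)$ by (14), and we sum over $u$.

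(c) First consider two rows of sizes $a\ge b\ge2$, with independent labels of law $q\ge\delta$. We claim that the expected variance of their statistic $G$, given the column totals, is at least $c$. If not, take a sequence along which it tends to zero, $q\to q_0$, and each of $a,b$ is constant or tends to infinity. There are three cases.

- If $b\to\infty$, the conditional law of $G$ tends in probability to $\chi^2(\ell-1)$, by the central limit theorem for sampling without replacement.
- If only $a\to\infty$, it tends to the law of $2bD(\hat q_b\|q_0)$, where $\hat q_b$ is the empirical law of $b$ draws from $q_0$. This variable is not constant, by strict convexity and $b\ge2$.
- If both are constant, the totals $(a+b-2,2,0,\dots,0)$ have probability bounded below. They allow three collinear tables, on which the strictly convex function $G$ is not constant.

Variance is lower semicontinuous under weak convergence, so each case gives a contradiction.

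Now fix the rows of a regular table, draw surrogate labels, and let $R_u$ be the number of rows with $N_w\ge2$. If $R_u\ge2$, form $\lfloor R_u/2\rfloor$ disjoint pairs of such rows. Condition on the column totals of each pair and on the contents of all other rows. This cannot increase the expected conditional variance, and it makes the pairs independent. So $\mathbb Ev\ge cR_u$.

Suppose instead that $R_u=1$ and that some other row is nonempty, hence a singleton. Let the large row $w$ have size $a$. A row differing from $w$ in one $X$-letter has mean count at least $\delta\lambda_w$ and holds at most one observation, so regularity forces $a\lesssim1$. With probability at least $\delta^3$, the first two column totals $b_1,b_2$ of the large row and the singleton together are positive and distinct. Given these totals, the singleton takes each of the first two labels with probability at least $1/(a+1)$. The two corresponding values of $\Phi$ differ by $|\nabla\eta(b_1-1)-\nabla\eta(b_2-1)|\ge1/(a+1)$. So $\mathbb Ev\gtrsim1$ in this case.

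It follows that
$$\tau^2\gtrsim\sum_u\sum_{w\in u}\mathbb P(N_w\ge2,\ N_u>N_w).$$
Take three disjoint groups of $\lfloor n/(3L)\rfloor$ times, with all these times at least $L$ apart. Require a visit to $w$ in each of the first two groups, and a visit to another row of $u$ in the third. By near independence and $\lambda_u-\lambda_w\ge\delta\lambda_u$, this has probability $\gtrsim(\lambda_w\wedge1)^2(\lambda_u\wedge1)$. $\square$

The next lemma controls the effect of a label on later rows. Define the following functions of an array, where $w\in u$:
$$\gamma(w,y)=\nabla_{wy}T,\qquad\bar\gamma(w)=\sum_yq(y|u)\gamma(w,y),$$
$$\Gamma_s=n\sum_{w,y,w'}\mathbb P(W_0=w,Y_0=y,W_s=w')\,[\gamma(w,y)-\bar\gamma(w)]\,\bar\gamma(w').$$
Note that $\gamma(w,y)$ depends only on the table of the stratum of $w$.

**Lemma A.5.** *For every hybrid array $\mathcal R$ and $1\le s\le L$, we have $\mathbb E|\Gamma_s(\mathcal R)|\lesssim\sqrt{MV}$.*

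*Proof.* By Lemmas A.3(a) and A.4(a), the terms with $w\sim w'$ contribute $\lesssim M$. Let $\Gamma'$ be the sum of the other terms. We bound its variance and its mean.

A new observation changes at most one of the two factors in each term of $\Gamma'$. By Lemma A.3(a),(b), the hypothesis of Lemma A.2(ii) holds with
$$\zeta_j=\sum_w\kappa(W_j,w)\lambda_wf(w),\qquad f=P_s\alpha+P_{-s}\alpha.$$
We have $\sum_w\kappa(W_j,w)\lambda_w\le2$ and, w.o.p., $\sum_j\kappa(W_j,w)\lesssim1$. So the Cauchy–Schwarz inequality gives $\sum_j\zeta_j^2\lesssim\|f\|^2\le4\|\alpha\|^2$. Hence $\operatorname{Var}\Gamma'(\mathcal R)\lesssim V$.

For the mean, write $\Gamma'=\sum_uF_u$, where $F_u$ collects the terms with $w'\in u$. Then
$$F_u=\sum_{w'\in u}A(w')\bar\gamma(w'),$$
where $A(w')$ depends only on tables other than that of $u$, and $|A(w')|\lesssim\lambda_{w'}$.

Suppose first that all labels in stratum $u$ are surrogates. Given the process and the labels in the other strata, they are independent with law $q(\cdot|u)$. The function $g$ has mean zero for any fixed rows with such labels, with or without one extra observation. So $\bar\gamma(w')$ has conditional mean zero, and $\mathbb EF_u=0$.

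In general, replace the true labels in stratum $u$ by surrogates one time at a time, using Lemma A.2(i) with $E=\{U_i=u\}$. Let $w_3\in u$. On regular arrays, Lemma A.3(b) gives
$$|\nabla_{w_3}\nabla_{w_4}F_u|\lesssim\begin{cases}\kappa(w_3,w_4),&w_4\in u,\\ \sum_{w_1,w_2}\Lambda_s(w_1,w_2)\kappa(w_2,w_3)\kappa(w_4,w_1),&w_4\notin u.\end{cases}$$
In the first case both differences act on $\bar\gamma$. In the second, one acts on $\bar\gamma$ and the other on $A$. Summing over $i$ and $u$ amounts to summing these bounds against $\Lambda_{s'}(w_3,w_4)$, for $1\le s'\le L$. By (6) and (7), $|\mathbb E\Gamma'(\mathcal R)|\lesssim1$.

Thus $\mathbb E|\Gamma_s(\mathcal R)|\lesssim M+\sqrt V\lesssim\sqrt{MV}$. $\square$

### A.5 Proof of Theorem 2.2

Put $\varepsilon=M/V$. Steps 1–3 show that the left side of (4) is $\lesssim\varepsilon^{1/8}$, and for this we may assume that $\varepsilon$ is small. Step 4 treats short memories.

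**Step 1: the variance estimate.** We show that
$$\mathbb E|S(\mathcal T_0)-\tau^2|+\mathbb E|S(\mathcal T_n)-\tau^2|\lesssim\sqrt{MV}.\tag{15}$$
Both variables have variance $\lesssim MV$, by Lemmas A.2(ii), A.3(d) and A.4(b).

To compare their means, apply Lemma A.2(i) to each pair $\mathcal T_{i-1},\mathcal T_i$. Second differences of $S$ across distinct strata vanish. By Lemma A.3(a),(d) and (9), the second difference at times $i,i+s$ is, w.o.p.,
$$\lesssim\mathbb 1\{U_i=U_{i+s}\}\big[\alpha^{(i)}(W_i)^2+\alpha^{(i)}(W_{i+s})^2\big]+\mathcal K_i+(1+B^{(i)}_{\max})^{1/2}\kappa(W_i,W_{i+s}).$$
The quantities marked $(i)$ are nearly independent of $(W_i,W_{i+s})$, and are at most their full-sample values. By Lemma A.4, (6) and (12), the mean of this bound is $\lesssim(M+(MV)^{1/4})/n$. Summing over $i$ and $s$ gives (15).

**Step 2: replacing the labels.** Let $h:\mathbb R\to[0,1]$ have its first three derivatives bounded by $b$, and put $f(x)=h(x/\tau)$. Fix $i$, let $\mathcal R$ be $\mathcal T_i$ without the times in $I_i$, and evaluate $\gamma$ at $\mathcal R$. Put $\gamma_i=\gamma(W_i,Y_i)$, $\gamma_i^*=\gamma(W_i,Y_i^*)$ and
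$$Q=\sum_{j\in I_i,\,j<i}\gamma(W_j,Y_j)+\sum_{j\in I_i,\,j>i}\gamma(W_j,Y_j^*).$$
Restore the observations of $I_i$ one at a time. By Lemma A.3(a),(b), w.o.p.,
$$|T(\mathcal T_i)-T(\mathcal R)|\lesssim\sum_{j\in I_i}\alpha_j\lesssim1,\qquad|T(\mathcal T_i)-T(\mathcal R)-\gamma_i-Q|\lesssim\mathcal K_i.$$
The same holds with $\mathcal T_{i-1}$ and $\gamma_i^*$ in place of $\mathcal T_i$ and $\gamma_i$. Taylor's formula, with derivatives evaluated at $T(\mathcal R)$, gives
$$f(T(\mathcal T_i))-f(T(\mathcal T_{i-1}))=f'\cdot(\gamma_i-\gamma_i^*)+\tfrac12f''\cdot(\gamma_i^2-\gamma_i^{*2})+f''\cdot(\gamma_i-\gamma_i^*)Q+r_i.$$
Since $\tau\gtrsim1$, the remainder satisfies
$$|r_i|\lesssim b\Big(\tau^{-1}\mathcal K_i+\tau^{-3}\sum_{j\in I_i}\alpha_j^2\Big).$$
By (12) and Lemma A.4, $\sum_i\mathbb E|r_i|\lesssim bV^{-1/2}$.

By (8), the first two terms have negligible means. So do the parts of the third term with $j<i$ or $j>i+L$. For $j=i+s$ with $1\le s\le L$, averaging over $Y_i^*$ and $Y_j^*$ leaves
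$$f''(T(\mathcal R))\,[\gamma(W_i,Y_i)-\bar\gamma(W_i)]\,\bar\gamma(W_{i+s}).$$
The array $\mathcal R$ is nearly independent of $(W_i,Y_i,W_{i+s})$. So the mean of this term is $n^{-1}\mathbb E[f''(T(\mathcal R))\Gamma_s(\mathcal R)]$, up to a negligible error. Summing over $i$ and $s$, and using Lemma A.5,
$$\big|\mathbb Eh(T(\mathcal T_n)/\tau)-\mathbb Eh(T(\mathcal T_0)/\tau)\big|\lesssim b\sqrt\varepsilon.\tag{16}$$

**Step 3: normal approximation.** Consider either of the arrays $\mathcal T_0,\mathcal T_n$. By (15), Lemma A.4 and Markov's inequality, outside an event of probability $\lesssim\varepsilon^{1/4}$ it is regular and
$$|S/\tau^2-1|\le\varepsilon^{1/4},\qquad1+B_{\max}\le\varepsilon^{1/4}V.\tag{17}$$
Under shuffling, $T$ is a sum of independent centred variables, one for each stratum, with total variance $S$. By Lemma A.3(c), on this event its Lyapunov ratio satisfies
$$S^{-3/2}\sum_u\Pi|g|^3\lesssim\big((1+B_{\max})/S\big)^{1/2}\lesssim\varepsilon^{1/8}.$$
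Call a law *nearly normal* if its Kolmogorov distance from $N(0,1)$ is $\lesssim\varepsilon^{1/8}$. By the Berry–Esseen theorem, the shuffled law of $T/\sqrt S$ is nearly normal on this event.

Given its margins, $\mathcal T_0$ has exactly the shuffled law. So $T(\mathcal T_0)/\sqrt{S(\mathcal T_0)}$ is nearly normal, and by (17) so is $T(\mathcal T_0)/\tau$. Apply (16) to indicators of half-lines smoothed at scale $\varepsilon^{1/8}$, for which $b\le C\varepsilon^{-3/8}$. This shows that $T(\mathcal T_n)/\tau$ is nearly normal, and by (17) so is $(\Delta_n-\mu_n)/\sigma_n$.

For the fitted law, note that $G\ge0$ implies $\Pi|g|\le2\Pi G$. So Lemma A.3(c) gives $\sigma_n^2\lesssim(1+B_{\max})^{1/2}\mu_n$, and on the same event $\nu_n^{-1/2}\lesssim\varepsilon^{1/8}$. The standardized $\chi^2(\nu_n)$ law is then nearly normal too.

Thus, outside an event of probability $\lesssim\varepsilon^{1/4}$, both $p$-values are within $\lesssim\varepsilon^{1/8}$ of the standard normal tail probability at $(\Delta_n-\mu_n)/\sigma_n$. So the left side of (4) is $\lesssim\varepsilon^{1/8}$.

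By Proposition 2.1, $\varepsilon\le2e^{-c\min\{k,\,k_n^*-k\}}$ and $k_n^*\le C\log n$. This proves (4) for $k\ge c_0\log n$, where $c_0>0$ is chosen in the next step.

**Step 4: short memories.** Let $k<c_0\log n$. Here all cells are well filled, and the argument is classical. Write $\mathcal E$ for any factor of the form $Ce^{Ck}L^C$. There are at most $\mathcal E$ rows, and each has $\lambda_w\ge n/\mathcal E$. Choose $c_0$ so small that the finitely many factors $\mathcal E$ used in this step are $O(n^{1/8})$. On regular arrays, Taylor's formula gives
$$\Big|\sum_uG-\sum_u\sum_{w\in u}\sum_y\frac{(N_{wy}-N_wN_{uy}/N_u)^2}{\lambda_wq(y|u)}\Big|\le\mathcal En^{-1/2}.\tag{18}$$

As in [3], attach to each row $w\in u$ its own list of independent labels with law $q(\cdot|u)$. By $H_0(k)$, the sample can be generated by reading $Y_i$ from the first unused entry in the list of $W_i$. W.o.p. we have $|N_w-\lambda_w|\lesssim\sqrt n$. By Hoeffding's inequality and a union bound, the centred counts of the first $N_w$ entries and of the first $\lfloor\lambda_w\rfloor$ entries then differ by $\lesssim n^{1/4}$.

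The theorem of Komlós, Major and Tusnády [12] couples the empirical process of $N$ uniform variables with a Brownian bridge, so that their uniform distance exceeds $(C\log N+x)/\sqrt N$ with probability at most $Ce^{-cx}$. Apply it to each list. W.o.p., the vectors
$$z_w=\lambda_w^{-1/2}\big(N_{wy}-N_wq(y|u)\big)_y$$
are then within $\mathcal En^{-1/4}$ of independent centred Gaussian vectors with covariances $\operatorname{diag}(q)-qq^{\mathsf T}$, where $q=q(\cdot|u)$.

Up to an error $\mathcal En^{-1/2}$, the residuals $\lambda_w^{-1/2}(N_{wy}-N_wN_{uy}/N_u)$ are the projection of $(z_{wy})_{w\in u}$ orthogonal to $(\sqrt{\lambda_w})_{w\in u}$. For the Gaussian vectors, the corresponding quadratic form in (18) is exactly $\chi^2(d_k)$. So $\Delta_n$ can be coupled with a $\chi^2(d_k)$ variable at $L^2$ distance at most $\mathcal En^{-1/4}$.

Now fix regular data, and draw fresh independent labels from $q$ for the same rows. The preceding argument applies to the fresh array. In each stratum, the fresh and observed labels can w.o.p. be listed so that the two lists differ in $\lesssim\sqrt n$ places. Distribute both lists over the observations by the same uniform permutation. One resulting array again has independent labels, and the other is the shuffled data. By Hoeffding's inequality for sampling without replacement, their residuals $N_{wy}-N_wN_{uy}/N_u$ differ by $\lesssim n^{1/4}$ w.o.p. So, given the data, $\Delta_n^\pi$ can also be coupled with a $\chi^2(d_k)$ variable at $L^2$ distance at most $\mathcal En^{-1/4}$.

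It follows that, for regular data,
$$|\mu_n-d_k|+|\sigma_n^2-2d_k|+|\nu_n-d_k|\le\mathcal En^{-1/4}.\tag{19}$$
Hence the fitted law is within $\mathcal En^{-1/4}$ of $\chi^2(d_k)$ in $L^1$-Wasserstein distance. Since $d_k\ge2$, the density of $\chi^2(d_k)$ is at most $1/2$. So the law of $\Delta_n$, the shuffled law and the fitted law are all within $Cn^{-1/16}$ of $\chi^2(d_k)$ in Kolmogorov distance. As $k_n^*\le C\log n$, this proves (4). $\square$

### A.6 Proof of Theorem 2.3

We may assume $k>k_n^*$. Then $\lambda_{\max}:=\max_w\lambda_w<1$, and Proposition 2.1(iii) gives $\lambda_{\max}^3\le\max_uV_u\le e^{-ck}$.

If $\sigma_n>0$, there are distinct times $i,i',j$ with $W_i=W_{i'}=w$ and $U_j=u$, for some $w\in u$. We bound the probability of each possible configuration by (3) and Lemma A.1.

- Pairs with $|i-i'|\le2k$ contribute at most $\sum_{s=1}^{2k}\sum_w\lambda_wP_s(w,w)\le Ck\lambda_{\max}$.
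- The other pairs, in strata with $\lambda_u\ge1$, contribute at most $C\sum_{u:\lambda_u\ge1}\sum_{w\in u}\lambda_w^2\le CV_{n,k}$.
- In strata with $\lambda_u<1$, triples whose gaps all exceed $k$ contribute at most $C\sum_{u:\lambda_u<1}\lambda_u\sum_{w\in u}\lambda_w^2\le CV_{n,k}$.
- In the remaining triples, $j$ is within $k$ of exactly one of $i,i'$. These contribute at most $C\sum_{u:\lambda_u<1}\rho_u\sum_{w\in u}\lambda_w^2\le Ck\lambda_{\max}$.

So $\mathbb P(\sigma_n>0)\le CV_{n,k}+Cke^{-ck}$, and Proposition 2.1(iii) completes the proof. $\square$

### A.7 Proof of Corollary 2.4

In this proof the constants may depend on the chain. By [23, Proposition 2.1], the CCDI rate equals that of the stationary version, which is
$$H(Y_0\mid Y_{-\infty}^{-1},Z_{-\infty}^0)-H(Y_0\mid\xi_{-\infty}^{-1},X_0,Z_0).$$
If this vanishes, then $\mathbb P(Y_0=y\mid\xi_{-r}^{-1},X_0,Z_0)$ is almost surely a function of $(Y_{-\infty}^{-1},Z_{-\infty}^0)$. Given these variables, every value of $X_{-r}^0$ has positive probability, by (5). So the transition probability of $Y_0$ does not depend on $X_{-r}^0$, and $H_0(k)$ holds for all $k\ge r$.

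If $d_k\le n^{\beta-\epsilon}$, Proposition 2.1(i) gives $k_n^*-k\ge\epsilon\log n/\log(m\ell t)-C$. The stationary case now follows from Theorem 2.2. The statement for fixed $k$ follows from Step 4 of its proof, including (19).

For an arbitrary initial distribution, Doeblin's coupling makes the chain agree with its stationary version from time $L$ on, w.o.p. The two arrays then differ in $O(L)$ observations, so regularity holds w.o.p. and Step 4 applies unchanged. By the insertion coupling, the two versions of each of $\Delta_n,\Delta_n^\pi,\mu_n,\sigma_n$ differ by $\lesssim1$. Since $\tau\gtrsim\varepsilon^{-1/2}$, the conclusions of Step 3 also remain valid. $\square$

### A.8 Proof of Proposition 2.5

Apply the Shannon–McMillan theorem to blocks of length $\lfloor(1-\epsilon)(\log n)/H\rfloor+1$. It gives $\mathbb P(\lambda_{W_0}<n^{\epsilon/2})\to0$, and hence
$$\sum_w\min\{\lambda_w,\sqrt{k\lambda_w}\}=o(n).$$
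By (3), $\operatorname{Var}N_{wy}\le Ck\lambda_w$. So $\sum_{w,y}\mathbb E|N_{wy}-\mathbb EN_{wy}|=o(n)$. Similarly, the shuffled counts satisfy
$$\sum_{w,y}\mathbb E\big|N^\pi_{wy}-N_wN_{uy}/N_u\big|\le\ell\sum_w\mathbb E\sqrt{N_w}=o(n).$$

If two laws of $(W,Y)$ are at $L^1$ distance $x\le1/2$, their values of $H(Y|W)$ differ by at most $4x\log\ell+2h_2(x)$, where $h_2$ is the binary entropy [1]. This bound does not depend on the number of rows, and it applies equally to $H(Y|U)$. The law $N_wN_{uy}/(nN_u)$ has zero conditional mutual information. Therefore, in probability,
$$\frac{\Delta_n}{2n}-I(Y_0;X_{-k}^0\mid U_0)\to0,\qquad\frac{\mu_n}n\to0.$$
By Markov's inequality, both $p$-values are at most $\mu_n/\Delta_n$, which tends to zero in probability. $\square$

## References

[1] R. Alicki and M. Fannes. Continuity of quantum conditional information. *J. Phys. A*, 37:L55–L57, 2004.

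[2] L. Barnett and T. Bossomaier. Transfer entropy as a log-likelihood ratio. *Phys. Rev. Lett.*, 109:138105, 2012.

[3] P. Billingsley. Statistical methods in Markov chains. *Ann. Math. Statist.*, 32:12–40, 1961.

[4] S. Chatterjee. A generalization of the Lindeberg principle. *Ann. Probab.*, 34:2061–2076, 2006.

[5] T.M. Cover and J.A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[6] D. Gabrielli, A. Galves, and D. Guiol. Fluctuations of the empirical entropies of a chain of infinite order. *Math. Phys. Electron. J.*, 9, 2003.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[8] C. Houdré and G. Kerchev. Normal approximation for functions of hidden Markov models. *Adv. Appl. Probab.*, 54:536–569, 2022.

[9] M. Jerrum and A. Sinclair. Approximating the permanent. *SIAM J. Comput.*, 18:1149–1178, 1989.

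[10] I. Kim, M. Neykov, S. Balakrishnan, and L. Wasserman. Conditional independence testing for discrete distributions: Beyond $\chi^2$- and $G$-tests. arXiv:2308.05373, 2023.

[11] A. Kirkley. Transfer entropy for finite data. arXiv:2506.16215, 2025.

[12] J. Komlós, P. Major, and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete*, 32:111–131, 1975.

[13] I. Kontoyiannis and M. Skoularidou. Estimating the directed information and testing for causality. *IEEE Trans. Inform. Theory*, 62:6053–6067, 2016.

[14] J.T. Lizier. JIDT: An information-theoretic toolkit for studying the dynamics of complex systems. arXiv:1408.3270, 2014.

[15] P. McCullagh. The conditional distribution of goodness-of-fit statistics for discrete data. *J. Amer. Statist. Assoc.*, 81:104–107, 1986.

[16] V.G. Mikhailov and A.M. Shoitov. On repetitions of long tuples in a Markov chain. *Discrete Math. Appl.*, 25, 2015.

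[17] C. Morris. Central limit theorems for multinomial sums. *Ann. Statist.*, 3:165–188, 1975.

[18] M. Papapetrou and D. Kugiumtzis. Markov chain order estimation with parametric significance tests of conditional mutual information. arXiv:1511.02339, 2015.

[19] S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.*, 16:356–366, 1988.

[20] J.O. Santana and R.F. Ferreira. Concentration of empirical entropy and transfer entropy for non-regular chains with unbounded memory. arXiv:2609.32713, 2026.

[21] F.E. Satterthwaite. An approximate distribution of estimates of variance components. *Biometrics Bull.*, 2:110–114, 1946.

[22] J. Shi and R.D. Shah. Conditional independence testing in time series. arXiv:2609.20772, 2026.

[23] A. Theocharous, G.G. Gregoriou, P. Sapountzis, and I. Kontoyiannis. Temporally causal discovery tests for discrete time series and neural spike trains. arXiv:2305.14131, 2023.

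[24] I. Tsamardinos and G. Borboudakis. Permutation testing improves Bayesian network learning. In *Proc. ECML PKDD*, 2010.
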